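# Low-Dispersion Sequences and the Cost of an Unknown Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A global search whose budget is not fixed in advance needs one sequence of points, each initial segment of which has low dispersion. For the unit cube in dimension $s$ and the sup norm, let $c_s$ be the infimum, over all sequences, of $\limsup m^{1/s}d_\infty(S_m)$. It is classical that $c_1=1/\ln 4$ and that $1/2\le c_s\le 1/\ln 4$. In numbers of evaluation points, these bounds differ by a factor exponential in $s$. We show that the true cost of not knowing the budget is a factor of at most $e$ in every dimension, and at least an explicit number that increases to 2. Thus $c_s=1/2+\Theta(1/s)$. The lower bound comes from an overlap inequality for coverings by cubes. A lattice tiling by pairs of overlapping cubes shows that the inequality is sharp. Together they determine exactly, in every dimension, which dispersion profiles are asymptotically attainable while the budget doubles. In the plane, they also give the exact constant for sample sizes that are powers of 2.

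## Introduction

A simple way to minimize a multimodal function is to estimate it at $m$ well-spread points and keep the best one. Yakowitz, L'Ecuyer, and Vázquez-Abad (2000) analyze this method for noisy observations. The point set enters their error bound only through its size and its *dispersion*, or covering radius. (The volume of the largest empty box, also called dispersion, is a different quantity.) Two situations arise:

(a) The budget is *known*. On the unit cube with the sup norm, the centered grid is then optimal (Sukharev 1971). Dispersion $1/(2k)$ takes exactly $k^s$ points.

(b) The budget is *open*. Points already paid for are kept, so the designs are the initial segments of a single sequence.

In one dimension, case (b) goes back to de Bruijn and Erdős (1949), who treated the circle. On the interval, the best sequence needs $1/\ln 2\approx1.44$ times as many points as the grid (Niederreiter 1984; 1992, Chapter 6). For $s>1$, Niederreiter (1992, Theorem 6.9) takes Cartesian products of that sequence, and the factor becomes $(1/\ln2)^s$. This is about 39 for $s=10$ and 1526 for $s=20$. Yakowitz, L'Ecuyer, and Vázquez-Abad use the product sequence in their Section 4 and point out that the best constant is unknown. Since $1/\ln 4$ is not far from $1/2$, they conclude that little can be gained. LaValle (2006, Chapter 5) reports the same constant in the context of motion planning, and we know of no smaller one in the literature.

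On the side of lower bounds, the closest work is that of Larcher and Niederreiter (1993). Their bound, quoted from memory and not used below, amounts to the factor $(s-1)/[s(2^{1-1/s}-1)]$. This is about 1.21 for $s=2$ and tends to 1. Recent studies of nested designs have concentrated on the ratio of covering radius to separation radius (Pronzato and Zhigljavsky 2023, Yang and Goda 2026). The greedy rule studied there comes within a factor 2 of the optimal dispersion, which means a factor $2^s$ in the number of points.

This leaves three questions:

- Does the cost of an open budget grow exponentially with the dimension, stay bounded, or disappear?
- What geometric obstruction causes this cost when $s>1$?
- Can the optimal constant be found exactly in any nontrivial setting with $s>1$?

Our answers are as follows.

- The cost is bounded and does not disappear. It lies between $\lambda_s$ and $e$, where $\lambda_1=1/\ln2$ and $\lambda_s\uparrow2$ (Theorem 1). The upper bound comes from an explicit sequence with a finite-sample guarantee.
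- When a point is added to a covering, the earlier cubes continue to cover a definite part of its cube as all the cubes shrink (Propositions 2 and 3).
- Over one doubling of the budget, this is the *only* obstruction. A single integral inequality characterizes the attainable dispersion profiles in every dimension (Theorem 2).
- In the plane, the cost is exactly $(1+\sqrt2)/2$ along the powers of 2, and $0.6382\le c_2\le0.6599$ (Theorem 3).

We do not determine $c_s$ itself for any $s\ge2$.

Two ingredients have antecedents. The factor $e$ is that of randomized online bidding, where deterministic doubling gives 4 (Chrobak, Kenyon, Noga, and Young 2008). We obtain it without randomization, by putting different parts of the cube in different phases. The tiling of Section 4 is in the spirit of the notched cube of Stein (1990) and the extended cube of Kolountzakis (1998), although its tile and its proof are different.

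## 1 The Design Problem

Let $I=[0,1]^s$. For points $\theta_1,\theta_2,\ldots$ of $I$, not necessarily distinct, put $S_m=\{\theta_1,\ldots,\theta_m\}$ and

$$d_p(S_m)=\sup_{\theta\in I}\ \min_{1\le i\le m}\|\theta-\theta_i\|_p .$$

Unless stated otherwise, $p=\infty$. Write $Q(y,t)$ for the closed axis-parallel cube with center $y$ and side $t$. Then

$$\ell_m=2d_\infty(S_m)$$

is the smallest $t$ for which $Q(\theta_1,t),\ldots,Q(\theta_m,t)$ cover $I$. The total volume of these cubes is the *density* $D_m=m\ell_m^s\ge1$. The constants of interest are

$$\gamma_s=\inf\ \limsup_{m\to\infty}D_m,\qquad c_s=\inf\ \limsup_{m\to\infty}m^{1/s}d_\infty(S_m)=\tfrac12\gamma_s^{1/s},\tag{1}$$

where the infima are over all sequences in $I$.

The density measures cost directly. Let $m(k)$ be the first $m$ for which $\ell_m\le1/k$. Then $D_m>m/k^s$ for $m=m(k)-1$, while $D_m\le m(k+1)/k^s$ for $m(k)\le m<m(k+1)$. Hence, for any dense sequence,

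$$\limsup_{m\to\infty}D_m=\limsup_{k\to\infty}\frac{m(k)}{k^s}.\tag{2}$$

The right side compares the number of points needed by the sequence with the number needed by the best fixed design.

Some of our constructions produce points outside $I$. We *clip* such a point by replacing each coordinate with the nearest number in $[0,1]$. This does not increase its $L_p$ distance to any point of $I$. We write $x_+=\max(x,0)$ and $\mathbf 1=(1,\ldots,1)$.

## 2 A Sequence with Bounded Density in All Dimensions

The sequence sweeps repeatedly across the first coordinate. It lays down one grid layer at a time, and raises the resolution by one after every $s$ layers.

For $j=s,s+1,\ldots$, let $n_j=\lfloor j/s\rfloor$. Put $a_s=0$ and

$$a_{j+1}=\begin{cases}a_j+1/n_j&\text{if }a_j+1/n_j<1,\\ 0&\text{otherwise.}\end{cases}$$

Layer $j$ is the set of $n_j^{s-1}$ points

$$G_j=\left\{\min\left(1,\ a_j+\frac1{2n_j}\right)\right\}\times\left\{\frac1{2n_j},\frac3{2n_j},\ldots,\frac{2n_j-1}{2n_j}\right\}^{s-1}.$$

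The *sweep sequence* lists $G_s,G_{s+1},\ldots$, in any order within a layer.

**Proposition 1** *For all positive integers $s$ and $k$, the sweep sequence satisfies*

$$d_\infty(S_m)\le\frac1{2k}\qquad\text{whenever}\qquad m\ge e\,(k+2/s)^s.\tag{3}$$

**Proof.** Let $j^*=\lceil e^{1/s}(sk+1)\rceil$, so that $j^*\le e^{1/s}(sk+2)$. The number of points in the layers with $j<j^*$ is at most

$$\sum_{j=s}^{j^*-1}(j/s)^{s-1}\le\int_0^{j^*}(y/s)^{s-1}\,dy=(j^*/s)^s\le e\,(k+2/s)^s .$$

All these layers therefore belong to $S_m$.

The cubes of side $1/n_j$ centered on $G_j$ cover every point of $I$ whose first coordinate lies in $[a_j,a_j+1/n_j]$. For $sk\le j<j^*$, these intervals have length at most $1/k$, so it suffices to show that they cover $[0,1]$. Their total length is at least

$$\frac1k+\sum_{j=sk+1}^{j^*-1}\frac sj\ \ge\ \frac1k+s\ln\frac{j^*}{sk+1}\ \ge\ 1+\frac1k .$$

They start at $a=a_{sk}$ and run end to end until one of them reaches 1. This covers $[a,1]$ and uses a total length smaller than $1-a+1/k$. The remaining intervals start at 0 and have total length greater than $a$, so they cover $[0,a]$. □

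**Example 1** Take $s=10$ and $k=20$. By (3), the sweep sequence matches the dispersion of the optimal grid with at most $e(1.01)^{10}<3.01$ times as many points. In general the ratio is at most $e^{1+2/k}$, whatever the dimension. □

## 3 The Overlap Inequality and the Main Result

Suppose that a family of equal cubes covers space, and that all of them are then shrunk about their centers. The next proposition limits how much of the resulting gaps one additional cube can fill.

**Proposition 2** *Let $A\subset\mathbb R^s$ be locally finite, and suppose that the cubes $Q(a,\tau)$, $a\in A$, cover $\mathbb R^s$. Then for $0<t\le\tau$ and every $y\in\mathbb R^s$,*

$$\operatorname{vol}\Big(Q(y,t)\cap\bigcup_{a\in A}Q(a,t)\Big)\ \ge\ (2t-\tau)_+^s.\tag{4}$$

**Proof.** We may assume that $y=0$ and $\tau<2t$. Put $h=(\tau-t)/2$ and

$$C=Q(0,t-2h)=Q(0,2t-\tau).$$

We shall cut $C$ into pieces and translate them, without overlap, into the set measured in (4).

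Let $a^1,\ldots,a^n$ be the points of $A$ whose cubes of side $\tau$ meet $C$. Choose $\sigma^i\in\{-1,1\}^s$ so that $\sigma^i_ja^i_j=|a^i_j|$ for all $j$. For $x\in Q(0,t)$ and $w\ge t$,

$$x\in Q(a^i,w)\iff \sigma^i_jx_j\ge|a^i_j|-w/2\quad\text{for all }j,\tag{5}$$

because the remaining inequalities, $\sigma^i_jx_j\le|a^i_j|+w/2$, hold automatically. The sets

$$C_i=\big(C\cap Q(a^i,\tau)\big)\setminus\bigcup_{l<i}Q(a^l,\tau),\qquad 1\le i\le n,$$

partition $C$. The translate $C_i+h\sigma^i$ lies in $Q(0,t)$. By (5), applied first with $w=\tau$ and then with $w=t$, it also lies in $Q(a^i,t)$.

It remains to show that the translates are disjoint. Suppose that $x+h\sigma^i=x'+h\sigma^k$, with $x\in C_i$, $x'\in C_k$, and $i<k$. For every $j$,

$$\sigma^i_jx'_j=\sigma^i_jx_j+h\,(1-\sigma^i_j\sigma^k_j)\ \ge\ \sigma^i_jx_j .$$

Since $x\in Q(a^i,\tau)$, (5) gives $x'\in Q(a^i,\tau)$. This contradicts $x'\in C_k$. The union of the translates therefore has the volume of $C$, which proves (4). □

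Applying this each time a point is added strengthens the volume bound $M\ell_M^s\ge1$. No boundary term is needed.

**Proposition 3** *Let $\theta_1,\ldots,\theta_M\in I$, and let $t\ge\ell_M$ be finite. For $m<M$, let $t_m\ge\max(t,\ell_m)$, the value $\infty$ being allowed. Then*

$$M t^s-\sum_{m=1}^{M-1}(2t-t_m)_+^s\ \ge\ 1.\tag{6}$$

**Proof.** Let $U_m=I\cap\bigcup_{i\le m}Q(\theta_i,t)$. Since $U_M=I$ and $\operatorname{vol}(U_1)\le t^s$, it is enough to prove that

$$\operatorname{vol}(U_{m+1}\setminus U_m)\le t^s-(2t-t_m)_+^s.\tag{7}$$

This is clear if $t_m=\infty$. Otherwise, extend $S_m$ by reflection to the set

$$A=\{(\pm a_1+2z_1,\ldots,\pm a_s+2z_s):\ a\in S_m,\ z\in\mathbb Z^s\},$$

with all choices of signs. The cubes of side $t_m$ centered on $A$ cover $\mathbb R^s$.

For $x,a\in[0,1]$ and any integer $z$, one has $|x-a|\le|x-(\pm a+2z)|$. Thus a point of $I$ that lies in $Q(a,t)$ for some $a\in A$ already lies in $U_m$. Consequently

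$$U_{m+1}\setminus U_m\subset Q(\theta_{m+1},t)\setminus\bigcup_{a\in A}Q(a,t),$$

and (7) follows from Proposition 2. □

**Theorem 1** *For every $s\ge1$,*

$$\lambda_s\le\gamma_s\le e,\qquad\text{where}\qquad\frac1{\lambda_s}=\int_0^1\frac{du}{1+u^{1/s}}.\tag{8}$$

*The numbers $\lambda_s$ increase from $1/\ln2$ to 2. In particular, as $s\to\infty$,*

$$\frac12+\frac{\ln2}{2s}-O(s^{-2})\ \le\ c_s\ \le\ \frac12+\frac1{2s}+O(s^{-2}).\tag{9}$$

**Proof.** The upper bound follows from (2) and Proposition 1.

For the lower bound, suppose that a sequence has $D_m\le\gamma$ for all $m\ge m_0$. Apply (6) with $t=(\gamma/M)^{1/s}$, with $t_m=(\gamma/m)^{1/s}$ for $m\ge m_0$, and with $t_m=\infty$ otherwise. This gives

$$1\le\gamma\left[1-\frac1M\sum_{m=m_0}^{M-1}\big(2-(m/M)^{-1/s}\big)_+^s\right].$$

As $M\to\infty$, the bracket tends to $1-\int_0^1(2-u^{-1/s})_+^s\,du$. The substitution $u=((1+y)/2)^s$ turns this into

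$$1-\int_0^1\frac{sy^s}{1+y}\,dy=\int_0^1\frac{sy^{s-1}}{1+y}\,dy=\frac1{\lambda_s}.$$

Hence $\gamma\ge\lambda_s$.

The integrand in (8) decreases with $s$, and

$$0\le\frac1{\lambda_s}-\frac12\le\frac12\int_0^1(1-u^{1/s})\,du=\frac1{2(s+1)}.$$

Thus $\ln\lambda_s=\ln2-O(1/s)$, and (9) follows from (1). □

For $s=1$, the lower bound is the classical sharp constant. The upper bound improves on the product sequence for all $s\ge3$. Dimension 2 is treated in Section 5.

## 4 Budgets Known up to a Factor of Two

We now show that (6) is asymptotically sharp in every dimension. For this we need a covering that can be refined so that each new cube contributes exactly the volume allowed by (7).

For $0\le\delta\le1$, let $\Lambda_\delta=B\mathbb Z^s$, where

$$(Bz)_j=z_j+\delta\sum_{i<j}z_i+\delta\sum_{i=1}^sz_i.\tag{10}$$

The matrix $B$ has entries $1+\delta$ on the diagonal, $\delta$ above it, and $2\delta$ below it.

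**Proposition 4** *The lattice $\Lambda_\delta$ has determinant $2-(1-\delta)^s$. Moreover:*

*(i) the cubes of side $1+\delta$ centered on $\Lambda_\delta$ cover $\mathbb R^s$;*

*(ii) the cubes of side 1 centered on $\Lambda_\delta\cup(\Lambda_\delta+\delta\mathbf 1)$ cover $\mathbb R^s$.*

**Proof.** Subtract $w$ from every entry of $B$. This is a perturbation of rank one, so the determinant is affine in $w$. At $w=\delta$ and $w=2\delta$ the matrix is triangular, with determinants 1 and $(1-\delta)^s$. The value at $w=0$ is therefore $2-(1-\delta)^s$.

Let

$$K=[0,1)^s\cup\big([0,1)^s+\delta\mathbf 1\big).$$

We show that $\Lambda_\delta+K=\mathbb R^s$. Fix $x\in\mathbb R^s$. For an integer $k$, define

$$u_0=k,\qquad u_j=\lfloor x_j+(1-\delta)u_{j-1}\rfloor\quad(1\le j\le s),\qquad F(k)=u_s .$$

Raising $u_{j-1}$ by 1 raises $u_j$ by 0 or 1. Hence $F(k+1)-F(k)\in\{0,1\}$, and the integer $2k-F(k)$ increases with $k$ in steps of 1 or 2. It cannot skip both 0 and 1. We may thus choose $k$ so that

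$$\eta=2k-F(k)\in\{0,1\}.$$

Put $z_j=u_j-u_{j-1}$. Then $\sum_{i<j}z_i=u_{j-1}-k$ and $\sum_iz_i=k-\eta$. By (10),

$$(Bz)_j+\eta\delta=u_j-(1-\delta)u_{j-1}.$$

The definition of $u_j$ now gives $x-Bz-\eta\delta\mathbf 1\in[0,1)^s$, as required.

Translating a covering gives another covering, so (ii) follows. So does (i), since $K\subset[0,1+\delta]^s$. □

The volume of $K$ equals the determinant. The union of the two overlapping cubes therefore tiles space.

To state the result, call a nonincreasing function $f:[1/2,1]\to(0,\infty]$ with $f(1)<\infty$ a *profile*. Say that $f$ is *attainable* if, for every $\epsilon>0$ and all sufficiently large $M$, there are points $\theta_1,\ldots,\theta_M\in I$ such that

$$\ell_m\le(1+\epsilon)\,f(m/M)\,M^{-1/s}\qquad\text{for }M/2\le m\le M.\tag{11}$$

**Theorem 2** *In every dimension $s$, a profile $f$ is attainable if and only if*

$$f(1)^s-\int_{1/2}^1\big(2f(1)-f(u)\big)_+^s\,du\ \ge\ 1.\tag{12}$$

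*The condition remains necessary if, for each $\epsilon$, (11) is required only for infinitely many $M$.*

**Proof.** For necessity, let $t_m$ be the right side of (11) for $m\ge M/2$, let $t_m=\infty$ otherwise, and apply (6) with $t=t_M$. Up to the factor $(1+\epsilon)^s$, the sum in (6) is a Riemann sum of the bounded monotone integrand in (12). Let $M\to\infty$ and then $\epsilon\to0$.

For sufficiency, put $a=f(1)$ and

$$\delta(u)=\min\big(1,\ f(u)/a-1\big),\qquad v(u)=2-(1-\delta(u))^s.$$

Condition (12) says that $a^s\int_{1/2}^1v(u)\,du\ge1$. Fix $\epsilon>0$. For a positive integer $H$, let

$$u_j=\frac12+\frac j{2H},\qquad\delta_j=\delta(u_j),\qquad V=\frac1{2H}\sum_{j=1}^Hv(u_j).$$

Since $v$ is monotone, we can choose $H$ so large that $(1+\epsilon)^sa^sV>1$.

Cut $I$ along the first coordinate into slabs $W_1,\ldots,W_H$, with $\operatorname{vol}(W_j)=v(u_j)/(2HV)$. Let $t=(1+\epsilon)aM^{-1/s}$. Let $P_j$ and $P_j'$ consist of the points of $t\Lambda_{\delta_j}$ and of $t(\Lambda_{\delta_j}+\delta_j\mathbf 1)$, respectively, that lie within distance $t$ of $W_j$. As $M\to\infty$, each of these sets has

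$$(1+o(1))\,\frac{\operatorname{vol}(W_j)}{t^s\,v(u_j)}=\frac{1+o(1)}{(1+\epsilon)^sa^sV}\cdot\frac M{2H}$$

points. For large $M$, this is at most $M/(2H)$.

List $P_1,\ldots,P_H,P'_1,\ldots,P'_H$ in this order. Clip the points, and add arbitrary points to make $M$ in all. Fix $m$ with $M/2\le m\le M$, and fix $j$. The first $m$ terms include $P_j$.

If $m/M\ge u_j$, they also include $P'_j$. By Proposition 4(ii), cubes of side $t$ centered on $S_m$ then cover $W_j$.

If $m/M<u_j$, Proposition 4(i) gives a covering of $W_j$ with side

$$(1+\delta_j)\,t\le\big(1+\delta(m/M)\big)\,t.$$

In both cases the side is at most $t f(m/M)/a$, which is the bound in (11). □

**Corollary 1** *For every $s\ge1$ and $1\le R\le2$,*

$$\lim_{M\to\infty}\ \inf_{\theta_1,\ldots,\theta_M}\ \max_{M/R\le m\le M}D_m=\left[1-\int_{1/R}^1(2-u^{-1/s})^s\,du\right]^{-1}.\tag{13}$$

*For a design that is doubled once,*

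$$\lim_{m\to\infty}\ \inf_{\theta_1,\ldots,\theta_{2m}}\ \max(D_m,D_{2m})=\frac2{2-(2-2^{1/s})^s}.\tag{14}$$

**Proof.** For (13), apply Theorem 2 with $f(u)=(\gamma/u)^{1/s}$ on $[1/R,1]$ and $f=\infty$ elsewhere. For (14), take $M=2m$, $f(1)=\gamma^{1/s}$, and $f=(2\gamma)^{1/s}$ on $[1/2,1)$, noting that dispersion cannot increase as points are added. In each case, (12) holds exactly when $\gamma$ is at least the stated constant. □

**Example 2** For $R=2$, the constant in (13) is $1/\ln2$ when $s=1$, about 1.538 when $s=2$, and about 1.561 when $s=3$. It tends to $8/5$ as $s\to\infty$. The constant in (14) is 1 for $s=1$ and $(1+\sqrt2)/2$ for $s=2$, and it tends to $4/3$. □

## 5 The Plane and Other Norms

The idea behind the sweep sequence applies to any family of coverings whose sizes grow geometrically. Let $c_{s,p}$ be defined as $c_s$ is in (1), with $d_p$ in place of $d_\infty$.

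**Proposition 5** *Let $1\le p\le\infty$, $b>1$, and $\beta>0$. Let $A_0,A_1,\ldots$ be locally finite subsets of $\mathbb R^s$, and put $A_{-1}=\emptyset$. Suppose that every point of $\mathbb R^s$ is within $L_p$ distance $b^{-k/s}$ of $A_k$, and that for every box $W$,*

$$\limsup_{k\to\infty}\ b^{-k}\,\#\big((A_k\setminus A_{k-1})\cap W\big)\le\beta\operatorname{vol}(W).$$

*Then $c_{s,p}^s\le\beta b/\ln b$.*

**Proof.** Cut $I$ into $H$ equal slabs $W_0,\ldots,W_{H-1}$, and put $\rho_i=b^{-i/(sH)}$. For $i=kH+j$ with $0\le j<H$, let $P_i$ consist of the points of $\rho_j(A_k\setminus A_{k-1})$ within distance $\rho_i$ of $W_j$. List $P_0,P_1,\ldots$ and clip the points. Applying the hypothesis to boxes slightly larger than $W_j/\rho_j$ gives

$$\#P_i\le(1+o(1))\,\beta\,b^{i/H}/H\qquad(i\to\infty).\tag{15}$$

Each point of $A_k$ lies in $A_l\setminus A_{l-1}$ for some $l\le k$. Since the $\rho_i$ decrease, the sets $P_j,P_{H+j},\ldots,P_{kH+j}$ include all points of $\rho_jA_k$ within distance $\rho_{kH+j}$ of $W_j$. They therefore cover $W_j$ with radius $\rho_{kH+j}$.

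Given a large $m$, let $i$ be the largest index such that $P_0,\ldots,P_i$ occur among the first $m$ terms. The last $H$ of these sets involve every slab, so

$$d_p(S_m)^s\le\rho_{i-H+1}^s=b^{\,1-(i+1)/H}.$$

Summing (15) through index $i+1$ gives

$$m\le(1+o(1))\,\frac{\beta\,b^{(i+1)/H}}{H(1-b^{-1/H})}.$$

Thus $c_{s,p}^s\le\beta b/[H(1-b^{-1/H})]$. Let $H\to\infty$. □

The first consequence is that the upper bound $e$ holds for every $L_p$ norm, even where the best fixed designs are unknown. Let $c^*_{s,p}$ be the infimum of $m^{1/s}d_p(S_m)$ over all $m$ and all $m$-point designs in $I$.

**Corollary 2** *For all $s\ge1$ and $1\le p\le\infty$, one has $c^*_{s,p}\le c_{s,p}\le e^{1/s}c^*_{s,p}$.*

**Proof.** The first inequality is immediate. Given a design $S_m$ of dispersion $d$, apply Proposition 5 with $A_k=e^{-k/s}d^{-1}(S_m+\mathbb Z^s)$, $b=e$, and $\beta=md^s$. □

In the plane, one of the lattices of Section 4 contains an enlarged mirror image of itself with index 2. An optimal doubling can then be repeated indefinitely.

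**Theorem 3** *For $s=2$, with the infimum taken over all sequences in $I$,*

$$\inf\ \limsup_{k\to\infty}D_{2^k}=\frac{1+\sqrt2}2.\tag{16}$$

*Moreover,*

$$\frac1{2-\ln4}\ \le\ \gamma_2\ \le\ \frac{1+\sqrt2}{\ln4},\qquad\text{so that}\qquad0.6382\le c_2\le0.6599.\tag{17}$$

**Proof.** The lower bound in (16) follows from (14). The lower bound in (17) is $\lambda_2$.

For the upper bounds, take $\delta=\sqrt2-1$. The lattice $\Lambda_\delta$ has the basis

$$g_1=(\sqrt2,\ 2\sqrt2-2),\qquad g_2=(\sqrt2-1,\ \sqrt2).$$

By Proposition 4, its determinant is $4(\sqrt2-1)$, and squares of side $\sqrt2$ centered on it cover the plane. The matrix $T=\operatorname{diag}(\sqrt2,-\sqrt2)$ satisfies

$$Tg_1=2g_1-2g_2,\qquad Tg_2=g_1-2g_2 .$$

Hence the lattices $A_k=\sqrt2\,T^{-k}\Lambda_\delta$ are nested, each having index 2 in the next.

Since $T/\sqrt2$ preserves the sup norm, $A_k$ has covering radius at most $2^{-k/2}$. It is a scaled copy of $A_0$ or $A_1$, with $2^k(1+\sqrt2)/8$ points per unit area. Proposition 5 thus applies with $b=2$ and $\beta=(1+\sqrt2)/16$. This gives $\gamma_2=4c_2^2\le8\beta/\ln2$, which is the upper bound in (17).

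For (16), fix $\rho>0$ with $\rho^2>2\beta$. At stage $k$, list and clip the points of $\rho(A_k\setminus A_{k-1})$ within distance $\rho2^{-k/2}$ of $I$. Stages 0 through $k$ give dispersion at most $\rho2^{-k/2}$. They use $(1+o(1))\,2^{k+1}\beta/\rho^2$ points, which is less than $2^k$ for large $k$. Hence $\limsup_k D_{2^k}\le4\rho^2$. Let $\rho^2$ decrease to $2\beta$. □

## 6 Consequences for Stochastic Optimization

Table 1 collects the bounds of Theorems 1 and 3. Interval endpoints are rounded outward.

Table 1: The Cost of an Open Budget in the Sup Norm

| $s$ | Density of the product sequence | Bounds on $\gamma_s$ | Bounds on $c_s$ |
|---:|---:|:---:|:---:|
| 2 | 2.08 | [1.629, 1.742] | [0.6382, 0.6599] |
| 3 | 3.00 | [1.725, 2.719] | [0.5997, 0.6979] |
| 5 | 6.25 | [1.821, 2.719] | [0.5636, 0.6108] |
| 10 | 39.1 | [1.905, 2.719] | [0.5332, 0.5526] |
| 20 | 1526 | [1.951, 2.719] | [0.5169, 0.5257] |

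**Example 3** Let a risk function $J$ on $I$ have a minimizer $\theta^*$ with $J(\theta)-J(\theta^*)\le K_1\|\theta-\theta^*\|_\infty^q$. Suppose that, at each point, the mean of $r$ observations deviates from $J$ by more than $\epsilon$ with probability at most $e^{-r\kappa\epsilon^2}$. Let $\hat\theta$ be the point of $S_m$ with the smallest sample mean. The union bound behind Corollary 1 of Yakowitz, L'Ecuyer, and Vázquez-Abad (2000) gives

$$P\big[J(\hat\theta)-J(\theta^*)>2\epsilon+K_1d_\infty(S_m)^q\big]\le m\,e^{-r\kappa\epsilon^2}.$$

To certify an error of at most $2\epsilon+K_1(2k)^{-q}$ with probability $1-\alpha$ in this way takes

$$N=m(k)\left\lceil\frac{\ln(m(k)/\alpha)}{\kappa\epsilon^2}\right\rceil$$

observations. With a known budget, $k^s$ replaces $m(k)$. If $m(k)=O(k^s)$, the two logarithms are asymptotically equal. By (2), the upper limit of the ratio of the two budgets, as $k\to\infty$, is then $\limsup D_m$.

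In dimension 20, replacing the product sequence with the sweep sequence therefore divides the certified budget, asymptotically, by more than 500. No other sequence can lower the resulting worst-case ratio by a further factor of 1.4.

These statements concern the error bound above. Without noise, that bound is the exact worst-case error of the method, as one sees by taking $J(\theta)=K_1\|\theta-\theta^*\|_\infty^q$ with $\theta^*$ farthest from $S_m$. □

## 7 Conclusions

The exponential penalty of product sequences is avoidable. For each $L_p$ norm on the cube, an open budget costs asymptotically at most a factor $e$ in the number of design points. For the sup norm in high dimension, a factor of nearly 2 must be paid. When the budget is known up to a factor of two, the tradeoff between early and late dispersion is described exactly by (12).

Two gaps remain. The first is whether $\gamma_s$ converges, and to which number in $[2,e]$. Theorem 2 shows that a better lower bound must use the behavior of the sequence over more than one doubling. The second is whether the planar construction, which is optimal along the powers of 2, also gives the exact value of $\gamma_2$.
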